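# Lazy Speculative Sampling Based on Residual Thinning

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated Speculative Sampling (ASpS) preserves the target distribution and, like block verification, emits the largest possible expected number of tokens per step. It requires a sum over the vocabulary at each of the $d$ reference positions, whereas ordinary Speculative Sampling (SpS) requires at most one. We show that these sums can be removed. Our algorithm, Lazy Speculative Sampling (LSpS), has exactly the output law of ASpS, works on any token space, and uses the residual sampler of SpS as a black box. In expectation it reads at most $1+\sqrt d/2$ full reference distributions. Given a target sampler, it can instead read none, and use at most $d$ extra reference probabilities in expectation for any vocabulary size. For Gaussian tokens, a plain reflection suffices. We also prove matching lower bounds: the first cost is exactly optimal on every instance whose tokens are split and randomly relabeled, and the second is exactly optimal in the worst case.

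## 1. Introduction

Large language models (LLMs) produce text one token at a time, and each token costs a forward pass. Speculative Sampling (SpS) (Chen et al., 2023; Leviathan et al., 2023) reduces the number of passes. A cheap reference model proposes $d$ tokens, the target model scores them together, and a verifier keeps a prefix and appends one token so that the target distribution is preserved.

Hu & Huang (2024) proved that a different verifier, Accelerated Speculative Sampling (ASpS), is also lossless and emits at least as many tokens as SpS in expectation. Block verification (Sun et al., 2025) has the same output law. Its expected length per step is optimal, even among verifiers that know both models completely (Thomas et al., 2026). The length in the theorem of Hu & Huang therefore cannot be raised. We improve the theorem by reaching that length from far less information, and by determining how much information is necessary.

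Call a full next-token distribution a *row*. SpS chooses where to stop from two numbers per position, and then consults at most one reference row. ASpS and block verification sum over all $d$ reference rows. The difference matters when the models run on separate machines, where sending rows is a bottleneck (Ning et al., 2025). It also matters for continuous tokens, where the sums become integrals (Soen et al., 2026).

In Section 2, we recall the output law of ASpS. In Section 3, an example shows that the correction needed by ASpS is a thinned copy of the correction made by SpS. In Section 4, we turn this into Lazy Speculative Sampling (LSpS) and bound its cost. In Section 5, we prove lower bounds for all verifiers. Section 6 gives pseudo-code, and Appendices A and B contain the proofs.

Our contributions, collected in Table 1, are the following:

- We reduce optimal verification to token-level maximum coupling. The reduction computes no normalizing constant, and it extends the guarantees of ASpS to arbitrary token spaces.
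- We determine how many rows, and how many single probabilities, optimal verification requires. We also show that obtaining a fraction $\rho$ of the optimal length costs $\Theta(\rho\sqrt d)$ rows, up to an additive constant.

| Access to the reference | ASpS, block verification | LSpS | Any length-optimal verifier |
|---|---|---|---|
| Rows, adaptively | $d$ | $\le 1+\sqrt d/2$ | $\Omega(\sqrt d)$ |
| Rows, in two rounds | $d$ | $O(\sqrt{d\log d})$ | $\Omega(\sqrt d)$ |
| Rows, in one round | $d$ | $\le d$ | $\ge d-o(1)$ |
| Single probabilities | $dV$ | $\le d$ | $\ge d-o(1)$ |

Table 1. Worst-case expected cost per step with vocabulary size $V$. The $o(1)$ terms vanish along suitable growing vocabularies.

## 2. Background

We use the tree notation of Hu & Huang (2024). The empty path is $\varepsilon$, the path $\sigma+a$ appends $a$ to $\sigma$, and $\sigma'\ge\sigma$ means that $\sigma'$ extends $\sigma$. The probability that a random path extends $\sigma$ is written $P(\sigma)$ for the target and $Q(\sigma)$ for the reference.

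The target has a row $p_\sigma$ at each non-leaf and stops only at leaves. The reference is pseudo leaf-only: each path $\sigma$ in its support is either *final*, where the reference surely stops, or *open*, where it continues with a row $q_\sigma$. The reference path $X$ has finite length $n$, and we put $\bar n=\mathbb E n$. The usual case is $n=d$. We write $p_i,q_i$ for the two conditional probabilities of $X_i$, and $\mathrm{TV}(\sigma)=\sum_a(q_\sigma(a)-p_\sigma(a))_+$.

**Definition 2.1 (Verifier).** A verifier maps $X$ to a random nonempty path $Y$ that becomes a prefix of $X$ when its last token is removed. It is *lossless* if the law of $Y$ is a sub-distribution of $P$, that is,

$$\Pr(Y\ge\sigma+a)=\Pr(Y>\sigma)\,p_\sigma(a)\quad\text{for all }\sigma,a.\tag{1}$$

It is *length-optimal* if it maximizes $\mathbb E\,\mathrm{len}(Y)$ among lossless verifiers.

By (1), each emitted token has the target law given the earlier tokens and the start of the current step. Iterating a lossless verifier thus samples from $P$.

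ASpS is built on the weights

$$w(\varepsilon)=1,\qquad w(\sigma+a)=\min\Big(1,\;w(\sigma)\frac{p_\sigma(a)}{q_\sigma(a)}\Big).\tag{2}$$

For trees with finite branching, Hu & Huang (2024, Theorems 5.5–5.7) show that ASpS is lossless and dominates SpS in acceptance probability and expected length. The proof of their Theorem B.10 identifies its output law as

$$\Pr(Y\ge\sigma+a)=Q(\sigma)\,w(\sigma)\,p_\sigma(a),\tag{3}$$

where the right side is zero if $Q(\sigma)=0$. The next fact is known, and we include its short proof in Appendix A.

**Lemma 2.2 (Sun et al., 2025; Thomas et al., 2026).** *If $\bar n<\infty$, a verifier is length-optimal if and only if it satisfies (3).*

## 3. Preliminary

Fix an open path $\sigma$ and drop it from the notation. Given $X\ge\sigma$, the law (3) calls for a correction token $b$ with probability $(wp(b)-q(b))_+$. ASpS and block verification sum these numbers over $b$ to decide whether to stop at $\sigma$. Table 2 shows how to avoid the sum when $w=1/2$.

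| | $a$ | $b$ | $c$ |
|---|---|---|---|
| Reference row $q$ | 0.7 | 0.2 | 0.1 |
| Target row $p$ | 0.35 | 0.25 | 0.4 |
| Next weight $w'$ | 0.25 | 0.625 | 1 |
| Released mass $q\,(w-w')_+$ | 0.175 | 0 | 0 |
| Moved mass $w\,(p-q)_+$ | 0 | 0.025 | 0.15 |
| Required mass $(wp-q)_+$ | 0 | 0 | 0.1 |

Table 2. Obtaining the correction of ASpS from the correction of SpS.

The weight falls only when the reference proposes $a$, and this is visible from the two probabilities of $a$. The mass released by the fall is $w(q-p)_+$, a multiple of the mass that SpS rejects. The correction step of SpS moves it to $w(p-q)_+$, which dominates the required mass entrywise. It remains to discard every $b$ and to keep $c$ with probability $2/3$.

The row is then consulted with probability $0.175$. Running block verification backward with an early exit would consult it with probability $0.6$. Early exit can remain linear in $d$: if the weight falls to $1/2$ at the first token and the models agree afterward, half of all runs visit every row.

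## 4. Lazy Speculative Sampling (LSpS)

In this section and Appendix A, the token space may be any $\sigma$-finite measure space. Rows and path probabilities are then jointly measurable densities, and sums over tokens are integrals.

### 4.1. Constructing a Sub-Sampler from a Residual Sampler

**Definition 4.1 (Residual Sampler).** A residual sampler at $\sigma$ is a random map $R_\sigma$ on tokens such that, for every function $g\ge0$,

$$\sum_a(q_\sigma(a)-p_\sigma(a))_+\,\mathbb E\,g(R_\sigma(a))=\sum_b(p_\sigma(b)-q_\sigma(b))_+\,g(b).\tag{4}$$

One use of a residual sampler is called a *draw*.

Condition (4) describes what a maximum coupling does with a rejected token. Every implementation of SpS therefore contains a residual sampler.

**Definition 4.2 (LSpS).** Let $w_i=w(X_{1:i})$, and define

$$f_i=\frac{(w_{i-1}-w_i)_+}{1-w_i},\qquad \theta_\sigma(b)=\frac{(w(\sigma)p_\sigma(b)-q_\sigma(b))_+}{w(\sigma)\,(p_\sigma(b)-q_\sigma(b))_+},$$

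with $0/0=0$. Both numbers lie in $[0,1]$. Using fresh randomness for each choice, LSpS proceeds in two stages.

1. With probability $w_n$, return $X$, followed by a sample from $p_X$ unless $X$ is a leaf.
2. Otherwise scan $i=n,n-1,\dots,1$, with $\sigma=X_{1:i-1}$. *Flag* position $i$ with probability $f_i$. If it is flagged, draw $B=R_\sigma(X_i)$ and return $\sigma+B$ with probability $\theta_\sigma(B)$.

**Theorem 4.3 (Main Theorem).** *For every token space, target, pseudo leaf-only reference and choice of residual samplers, LSpS returns almost surely and satisfies (3). It is therefore lossless and has the output law of ASpS. Its number $N$ of draws satisfies*

$$\mathbb E N=W(P,Q):=\sum_{\sigma\text{ open}}Q(\sigma)\,w(\sigma)\,\mathrm{TV}(\sigma)\;\le\;1+\tfrac12\sqrt{\bar n}.$$

The number of draws is also controlled with high probability, and over a whole generation.

**Theorem 4.4 (Tail Bound).** *Suppose $n\le d$. For $0<\delta<1$ and $L=\ln(d/\delta)$,*

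$$\Pr\big(N>\lceil\sqrt{2dL}+2L\rceil\big)\le\delta.$$

**Theorem 4.5 (Total Cost).** *If LSpS is iterated with the same rows $q_\sigma$ in every step, its expected total number of draws is at most $\sum_\sigma P(\sigma)\mathrm{TV}(\sigma)$, summed over non-leaves.*

For a fixed horizon, this sum is the expected number of rejections of SpS with unlimited lookahead (Yin et al., 2024, Theorem 1). Over a whole generation, LSpS thus makes no more draws in expectation than that version of SpS.

### 4.2. Application to Discrete and Continuous Tokens

For a finite vocabulary, one draw can be made by reading one row of each model.

**Corollary 4.6 (Rows).** *Suppose $n\le d$. The law (3) can be sampled by reading at most $1+\sqrt d/2$ reference rows in expectation. For $d\ge2$, it can also be sampled by requesting rows in only two rounds, with at most $2\sqrt{d\ln d}+4\ln d+2$ rows in expectation.*

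The classical rejection construction of a maximum coupling (Thorisson, 2000) avoids rows entirely.

**Corollary 4.7 (Single Probabilities).** *Suppose each $p_\sigma$ can be sampled, and both models can be evaluated at single tokens. Then the scan of LSpS can be run with at most $\min(\bar n,\mathbb E\,\mathrm{len}(Y))$ target samples in expectation, and one evaluation of each model per sample.*

For Gaussian rows, we can use the reflection coupling (Bou-Rabee et al., 2020).

**Corollary 4.8 (Reflection).** *Suppose $p_\sigma=\mathcal N(\mu_\sigma,s_\sigma^2I)$ and $q_\sigma=\mathcal N(\mu'_\sigma,s_\sigma^2I)$, and put $r_i=p_i/q_i$. The law (3) results if the scan stops at position $i$ with probability*

$$\frac{w_{i-1}-r_i}{1-w_{i-1}r_i}\quad\text{when }r_i<w_{i-1},$$

*never stops there otherwise, and replaces $X_i$ by its reflection in the perpendicular bisector of the two means.*

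## 5. Lower Bounds for Verification

Throughout this section, the target is uniform on $[K]^{d+1}$ and known to the verifier. The verifier receives $X$ and $q_1,\dots,q_n$ for free and pays for other information about the reference. "Lossless" and "length-optimal" must hold for every reference with $n\le d$. When our instance has $n=d$, the proofs use this requirement only for references with $n=d$.

### 5.1. Row Access

A *probe* at position $i$ reveals the row $q_{X_{1:i-1}}$. A verifier could be tailored to one fixed reference, so we state instance-wise bounds after hiding the names of the tokens.

**Definition 5.1 (Template and Disguise).** A *template* is a pair $(P^\circ,Q^\circ)$ over a finite alphabet of *types*, with reference length at most $d$, rational rows, and $p^\circ_u(t)>0$ whenever $q^\circ_u(t)>0$. An integer $K$ is *admissible* if, at every open $u$, each $Kp_u^\circ(t)$ is an integer, and $Kp_u^\circ(t)/q_u^\circ(t)$ is an integer of size at least 2 whenever $q_u^\circ(t)>0$.

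The *$K$-disguise* is the following random reference over $[K]$. At a node whose path of types $u$ is open, assign types to the children uniformly at random, with exactly $Kp_u^\circ(t)$ children of type $t$. Use fresh randomness at every node. A child of type $t$ has reference probability $q_u^\circ(t)/(Kp_u^\circ(t))$. A node is final when its path of types is final.

A disguise preserves the law of the ratios $(p_i/q_i)_{i\le n}$. Hence LSpS makes $W(P^\circ,Q^\circ)$ probes in expectation on every realization of it.

**Theorem 5.2 (Instance-Wise Optimality).** *Fix a template and an admissible $K$. Let expectations include the randomness of the disguise.*

*(a) Every length-optimal verifier makes at least $W(P^\circ,Q^\circ)$ probes in expectation.*

*(b) For every lossless verifier, the expected number of probes is at least*

$$\mathbb E\sum_{i<\mathrm{len}(Y)}\Big(1-\frac{p_i}{q_i}\Big)_+-\frac1{K-1}.$$

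Part (a) matches Theorem 4.3 with no loss. It also shows that the constant $1/2$ is sharp when the reference length may vary.

**Corollary 5.3.** *There are templates with arbitrarily large $\bar n$ on whose disguises every length-optimal verifier makes at least $\frac12\sqrt{\bar n}-\frac14$ probes in expectation.*

Part (b) covers verifiers that give up some length.

**Corollary 5.4 (Rows versus Length).** *Let $n=d$ and $0<\rho\le1$. Some lossless verifier always attains a fraction $\rho$ of the optimal expected length with at most $1+\rho\sqrt d/2$ expected probes. For some $K=O(d)$, every lossless verifier with this length guarantee makes at least $\rho\sqrt d/28-1$ expected probes on some reference.*

In particular, a lossless verifier that reads $O(1)$ rows, as SpS does, can guarantee only an $O(1/\sqrt d)$ fraction of the optimal length.

The second round in Corollary 4.6 cannot be dropped.

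**Theorem 5.5 (One Round).** *Let $n=d$ and $\eta>0$. For some $K$, every length-optimal verifier that selects all its probes before seeing any row makes at least $(1-\eta)d$ expected probes on some reference.*

### 5.2. Pointwise Access

A *query* reveals a single number $q_{X_{1:i-1}}(b)$.

**Theorem 5.6 (One Query per Accepted Token).** *Let $n=d$ and $1\le k<K$. Let each reference row be uniform outside an independent, uniformly random set of $k$ tokens. For every lossless verifier that uses only queries, the expected number of queries is at least*

$$\mathbb E[\mathrm{len}(Y)-1]-\frac d{k+1}.$$

For a length-optimal verifier, $\mathbb E[\mathrm{len}(Y)-1]=\sum_{i=1}^d(1-k/K)^i$ on these references. Letting $K\to\infty$ and then $k\to\infty$ shows that the bound $d$ from Corollary 4.7 cannot be lowered.

## 6. Implementation

Algorithm 1 restates Definition 4.2. The call `coin(x)` is true with probability `x`.

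**Algorithm 1** Lazy Speculative Sampling (LSpS)

```
Input: reference tokens X[1..n], their probabilities p[1..n], q[1..n]
w[0] ← 1
for i = 1, ..., n do
    w[i] ← min(1, w[i-1] * p[i] / q[i])
if coin(w[n]) then
    return X if X is a leaf, else X + sample_target(X)
for i = n, ..., 1 do
    if w[i] < w[i-1] and coin((w[i-1] - w[i]) / (1 - w[i])) then
        B ← residual_sampler(i, X[i])
        pB, qB ← target and reference probabilities of B at position i
        if coin(max(0, w[i-1]*pB - qB) / (w[i-1] * (pB - qB))) then
            return X[1..i-1] + B
```

With stored rows, the expected verification time is $O(d+\sqrt d\,V)$, against $O(dV)$ for ASpS. With unit-cost sampling and evaluation, it is $O(d)$.

These counts exclude the forward passes, which dominate when both models share one accelerator. We do not expect a noticeable wall-clock gain in that setting. All results here are theoretical, and we report no experiments.

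## 7. Related Works

### 7.1. Length-Optimal Verification

#### 7.1.1. Differences from ASpS and Block Verification

The weights (2) and the law (3) are due to Hu & Huang (2024) and Sun et al. (2025). Our scan follows block verification in selecting the last successful position, and Lemma A.1 is the analogue of its invariant that a prefix is kept with probability equal to its weight.

The difference lies in the joint law of $X$ and $Y$. Once the later positions have failed, block verification stops at position $i$ with a probability that depends on the whole row and not on $X_i$. LSpS stops there only if $X_i$ lowered the weight. The optimality results of Sun et al. (2025) and Thomas et al. (2026) concern length, and do not bound the information needed to reach it.

#### 7.1.2. Differences from Speculative Diffusion

Token-level verification has been carried to continuous spaces by rejection sampling (Wang et al., 2024) and by reflection (De Bortoli et al., 2025). Soen et al. (2026) implement block verification for Gaussian rows, using normal distribution functions and a numerical inversion. They also prove that block verification admits no invertible deterministic correction with constant Jacobian when $d\ge2$. That statement takes the stopping rule of block verification as given. Corollary 4.8 changes the stopping rule and obtains the same output law by reflection.

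### 7.2. Reducing the Cost of a Coupling

Ning et al. (2025) split SpS between two machines so that at most one row is transmitted per step. Daliri et al. (2024) approximate the maximum coupling of a single token with logarithmic communication. Both works concern token-level coupling.

Placing a cheap test before an expensive one is familiar from thinning (Lewis & Shedler, 1979) and delayed acceptance (Christen & Fox, 2005). The inequality in Theorem 4.3 adapts the classical square-root bound on the variation of a bounded martingale; see Mertens & Zamir (1977) for the sharp asymptotics of that problem.

## 8. Conclusion

The guarantees of ASpS can be obtained from pointwise probabilities, a target sampler and the correction step of SpS, on any token space. The resulting numbers of rows and of single probabilities are optimal.

Three questions remain. The two-round bounds differ by a factor of $\sqrt{\log d}$. Theorem 5.5 uses a vocabulary that is very large compared with $d$. Finally, our lower bounds cover rows and single entries, and do not cover arbitrary messages between the two models.

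## Impact Statement

The method leaves the distribution of generated content unchanged. We see no societal effects beyond those of cheaper inference in general.

## References

Bou-Rabee, N., Eberle, A., and Zimmer, R. Coupling and convergence for Hamiltonian Monte Carlo. *Annals of Applied Probability*, 30(3), 2020.

Chen, C., Borgeaud, S., Irving, G., Lespiau, J.-B., Sifre, L., and Jumper, J. Accelerating large language model decoding with speculative sampling. arXiv:2302.01318, 2023.

Christen, J. A. and Fox, C. Markov chain Monte Carlo using an approximation. *Journal of Computational and Graphical Statistics*, 14(4), 2005.

Daliri, M., Musco, C., and Suresh, A. T. Coupling without communication and drafter-invariant speculative decoding. arXiv:2408.07978, 2024.

De Bortoli, V., Galashov, A., Gretton, A., and Doucet, A. Accelerated diffusion models via speculative sampling. In *ICML*, 2025.

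Hu, Z. and Huang, H. Accelerated speculative sampling based on tree Monte Carlo. In *ICML*, 2024.

Leviathan, Y., Kalman, M., and Matias, Y. Fast inference from transformers via speculative decoding. In *ICML*, 2023.

Lewis, P. A. W. and Shedler, G. S. Simulation of nonhomogeneous Poisson processes by thinning. *Naval Research Logistics Quarterly*, 26(3), 1979.

Mertens, J.-F. and Zamir, S. The maximal variation of a bounded martingale. *Israel Journal of Mathematics*, 27:252–276, 1977.

Ning, J., Zheng, C., and Yang, T. DSSD: Efficient edge-device LLM deployment and collaborative inference via distributed split speculative decoding. arXiv:2507.12000, 2025.

Soen, A., Husain, H., De Bortoli, V., and Doucet, A. Accelerating speculative diffusions via block verification. arXiv:2606.13426, 2026.

Sun, Z., Mendlovic, U., Leviathan, Y., Aharoni, A., Ro, J. H., Beirami, A., and Suresh, A. T. Block verification accelerates speculative decoding. In *ICLR*, 2025.

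Thomas, R., Hidary, D., and Pal, A. Greedy multi-path block verification for faster decoding in speculative sampling. arXiv:2602.16961, 2026.

Thorisson, H. *Coupling, Stationarity, and Regeneration*. Springer, 2000.

Wang, Z., et al. Continuous speculative decoding for autoregressive image generation. arXiv:2411.11925, 2024.

Yin, M., Chen, M., Huang, K., and Wang, M. A theoretical perspective for speculative decoding algorithm. In *NeurIPS*, 2024.

## A. Lazy Speculative Sampling (LSpS)

When $\sigma$ is fixed, we write $p,q,w,\theta$ for its rows, weight and thinning function. Equation (2) gives

$$q(a)\,w(\sigma+a)=\min(q(a),wp(a)),\qquad q(a)\,(w-w(\sigma+a))_+=w\,(q(a)-p(a))_+.\tag{5}$$

### A.1. Output Law

Let $y(\sigma)=1-w(\sigma)$. At a fixed open $\sigma$, let $f(a)$ be the flag probability when the next reference token is $a$, and let $\bar\theta(a)=\mathbb E\,\theta(R_\sigma(a))$. By (5),

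$$q(a)\,y(\sigma+a)\,f(a)=w\,(q(a)-p(a))_+.\tag{6}$$

Apply (4) to the function $\theta g$. For every $g\ge0$, this gives

$$\sum_a q(a)\,y(\sigma+a)\,f(a)\;\mathbb E\big[(\theta g)(R_\sigma(a))\big]=\sum_b(wp(b)-q(b))_+\,g(b).\tag{7}$$

Let $A(\sigma)$ be the event that LSpS returns neither in stage 1 nor at a position greater than $\mathrm{len}(\sigma)$.

**Lemma A.1.** *For $\sigma$ in the support of $Q$, $\Pr(A(\sigma)\mid X\ge\sigma)=y(\sigma)$.*

*Proof of Lemma A.1.* Call the left side $F(\sigma)$. At final paths, $F=y$ by the definition of stage 1. At an open path, the choices at position $\mathrm{len}(\sigma)+1$ depend only on $\sigma$, the next token and fresh randomness. Hence

$$F(\sigma)=\sum_a q(a)\,F(\sigma+a)\,\big(1-f(a)\bar\theta(a)\big).\tag{8}$$

By (5),

$$\sum_a q(a)y(\sigma+a)=1-\sum_a\min(q(a),wp(a))=y(\sigma)+\sum_a(wp(a)-q(a))_+.$$

Subtracting (7) with $g=1$ shows that $y$ also satisfies (8).

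Thus $D=|F-y|$ is at most 1, vanishes at final paths, and satisfies $D(\sigma)\le\sum_aq(a)D(\sigma+a)$ at open paths. Iterating gives $D(\sigma)\le\Pr(n>T\mid X\ge\sigma)$ for every $T\ge\mathrm{len}(\sigma)$. The right side tends to zero because $n$ is finite. □

*Proof of Theorem 4.3.* Since $y(\varepsilon)=0$, Lemma A.1 shows that LSpS returns almost surely.

**Output law.** If $Q(\sigma)=0$, both sides of (3) vanish. If $\sigma$ is a final non-leaf, (3) is the definition of stage 1. If $\sigma$ is open, the event $Y\ge\sigma+a$ occurs in two disjoint ways.

- We have $X\ge\sigma+a$, and $A(\sigma+a)$ fails. By Lemma A.1 and (5), this has probability $Q(\sigma)\min(q(a),wp(a))$.
- We have $X\ge\sigma$, and the scan returns the token $a$ at position $\mathrm{len}(\sigma)+1$. By Lemma A.1 and (7), this has probability $Q(\sigma)(wp(a)-q(a))_+$.

The sum is $Q(\sigma)wp(a)$, which proves (3). Summing over $a$ gives $\Pr(Y>\sigma)=Q(\sigma)w(\sigma)$ at non-leaves, and (1) follows.

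**Expected number of draws.** By Lemma A.1 and (6), a draw is made at an open $\sigma$ with probability

$$Q(\sigma)\sum_aq(a)y(\sigma+a)f(a)=Q(\sigma)\,w(\sigma)\,\mathrm{TV}(\sigma).\tag{9}$$

Summing over $\sigma$ and using (5), we get $\mathbb EN=W(P,Q)=\mathbb E\sum_{i\le n}(w_{i-1}-w_i)_+$.

**Upper bound.** Suppose $X_{1:i-1}$ is open, and let $\mathbb E_i$ denote expectation given this path. Put $\delta_i=w_{i-1}-\mathbb E_iw_i$, which is nonnegative by (5). Let $s_i^2$ be the conditional variance of $w_i$. Then

$$\mathbb E_i(w_{i-1}-w_i)_+\le\delta_i+\tfrac12\mathbb E_i|w_i-\mathbb E_iw_i|\le\delta_i+\tfrac12s_i,$$

$$\mathbb E_i(1-w_i)^2=(1-w_{i-1}+\delta_i)^2+s_i^2\ge(1-w_{i-1})^2+s_i^2.$$

Telescope up to $\min(n,T)$ and let $T\to\infty$. Since the weights lie in $[0,1]$, we obtain $\mathbb E\sum_{i\le n}\delta_i\le1$ and $\mathbb E\sum_{i\le n}s_i^2\le1$. Cauchy–Schwarz gives $\mathbb E\sum_{i\le n}s_i\le\sqrt{\bar n}$. Therefore $W\le1+\frac12\sqrt{\bar n}$. □

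*Proof of Lemma 2.2.* For a lossless verifier, put $m(\sigma)=\Pr(Y>\sigma)$. Definition 2.1 gives

$$m(\sigma+a)\le\min\big(Q(\sigma+a),\,m(\sigma)p_\sigma(a)\big).$$

Induction with (5) yields $m(\sigma)\le Q(\sigma)w(\sigma)$. Hence, summing over non-leaves,

$$\mathbb E\,\mathrm{len}(Y)=\sum_\sigma m(\sigma)\le\sum_\sigma Q(\sigma)w(\sigma)\le\bar n+1.$$

The first inequality is an equality exactly when $m=Qw$ at non-leaves. By (1), this is equivalent to (3), which is attained by Theorem 4.3. □

### A.2. Tail Bound and Total Cost

*Proof of Theorem 4.4.* Fix $\lambda>0$ and put $c=1+\lambda^2/2$. Let $N(\sigma)$ count the draws at positions greater than $\mathrm{len}(\sigma)$. We show by backward induction that

$$M(\sigma):=\mathbb E\big[(1+\lambda)^{N(\sigma)}\mathbf 1_{A(\sigma)}\mid X\ge\sigma\big]\le c^{\,d-\mathrm{len}(\sigma)}\sqrt{y(\sigma)}.\tag{10}$$

At a final path, $M=y\le\sqrt y$. If $y(\sigma)=0$, then $M(\sigma)=0$ by Lemma A.1. In the remaining case, $\sigma$ is open and

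$$M(\sigma)=\sum_aq(a)\,M(\sigma+a)\,G(a),\qquad G=1-f+(1+\lambda)f(1-\bar\theta).$$

Put $z(a)=y(\sigma+a)/y(\sigma)$. By the induction hypothesis, it suffices to prove $\mathbb E_q[\sqrt z\,G]\le c$.

Define $x$ and $t$ by $1+x=z(1-f\bar\theta)$ and $1+t=\sqrt{1+x}$. Since $y$ satisfies (8), we have $\mathbb E_qx=0$. Hence $\mathbb E_qt=-s^2/2$, where $s^2=\mathbb E_qt^2$.

If $z\le1$, then $f=0$ and $\sqrt z\,G=1+t$. If $z>1$, then $f=1-1/z$ and $x=(z-1)(1-\bar\theta)\in[0,z-1]$, so

$$\sqrt z\,G=\frac{1+(1+\lambda)x}{\sqrt z}\le\sqrt{1+x}+\frac{\lambda x}{\sqrt{1+x}}\le1+t+2\lambda t.$$

In both cases, $\sqrt z\,G\le1+t+2\lambda t_+$. Since $\mathbb E_qt\le0$, we have $2\mathbb E_qt_+\le\mathbb E_q|t|\le s$. Therefore

$$\mathbb E_q[\sqrt z\,G]\le1-s^2/2+\lambda s\le c,$$

which proves (10).

Let $b\ge0$ be an integer. If $N>b$, then for some $1\le i\le n$ the event $A(X_{1:i})$ holds and $N(X_{1:i})\ge b$. Markov's inequality, a union bound and $\ln(1+\lambda)\ge\lambda/(1+\lambda)$ give

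$$\Pr(N>b)\le d\,c^d(1+\lambda)^{-b}\le d\exp\Big(\frac{d\lambda^2}2-\frac{b\lambda}{1+\lambda}\Big).$$

Take $\lambda=\sqrt{2L/d}$. For $b\ge(1+\lambda)\sqrt{2dL}=\sqrt{2dL}+2L$, the right side is at most $de^{-L}=\delta$. □

*Proof of Theorem 4.5.* Fix a non-leaf $\sigma$, and condition on the history before a step. By (3) and (9), the probability that this step draws at $\sigma$ is at most $\mathrm{TV}(\sigma)$ times the probability that it emits the token following $\sigma$. Exactly one step emits that token if the generated text extends $\sigma$, and none does otherwise. The expected total number of draws at $\sigma$ is thus at most $P(\sigma)\mathrm{TV}(\sigma)$. Sum over $\sigma$. □

### A.3. Application to Discrete and Continuous Tokens

*Proof of Corollary 4.6.* Sampling from $(p-q)_+/\mathrm{TV}(\sigma)$ satisfies (4) and reads one reference row. The first claim follows from Theorem 4.3.

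The flag probabilities depend only on the numbers $p_i,q_i$, so all flags can be tossed in advance. Let $b=\lceil2\sqrt{d\ln d}+4\ln d\rceil$. In the first round, request the last $b$ flagged rows, or all of them if there are fewer. If the scan passes these without returning, request the remaining flagged rows. That requires $N>b$, which has probability at most $1/d$ by Theorem 4.4. The expected number of rows is therefore at most $b+1$. □

*Proof of Corollary 4.7.* To make a draw, repeatedly sample $Z\sim p$ and accept it with probability $(1-q(Z)/p(Z))_+$. The accepted token has law $(p-q)_+/\mathrm{TV}(\sigma)$, so (4) holds. Computing $\theta$ at this token needs no further evaluation.

A draw takes $1/\mathrm{TV}(\sigma)$ trials in expectation, and no draw occurs when $\mathrm{TV}(\sigma)=0$. By (9), the expected number of trials is at most $\sum_{\sigma\text{ open}}Q(\sigma)w(\sigma)$. This is at most $\bar n$ because $w\le1$, and at most $\mathbb E\,\mathrm{len}(Y)$ by (3). □

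*Proof of Corollary 4.8.* If the means coincide, then $r_i=1$ and the position is never flagged. Otherwise, the reflection preserves Lebesgue measure and exchanges the two densities, so it satisfies (4).

Write $r=r_i$ and $w=w_{i-1}$. If $r\ge1$ or $w=0$, then $f_i=0$. In the remaining case, the reflected token $B$ has $p(B)=q_i$ and $q(B)=p_i$. Hence

$$f_i\,\theta(B)=\frac{w(1-r)}{1-wr}\cdot\frac{(w-r)_+}{w(1-r)}=\frac{(w-r)_+}{1-wr}.\qquad\square$$

## B. Lower Bounds for Verification

### B.1. Auxiliary Lemmas

In the setting of Section 5, no reference path reaches a leaf. By Lemma 2.2 and (5), a length-optimal verifier satisfies

$$\Pr(Y=\sigma+b)=Q(\sigma)\,\big(w(\sigma)/K-q_\sigma(b)\big)_+\quad\text{for open }\sigma.\tag{11}$$

**Lemma B.1 (No Blind Stop).** *For a length-optimal verifier, the following event has probability zero: $1/K<q_i\le1/2$, $\mathrm{len}(Y)=i$, and position $i$ is not probed.*

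*Proof of Lemma B.1.* Suppose the event has positive probability. Then it does so for a particular reference path $x$ and output $\sigma+b$, where $\sigma=x_{1:i-1}$. If $b=x_i$, this contradicts (11), because $q_\sigma(b)>1/K$.

Otherwise, replace the row at $\sigma$ by one with mass $q_i$ on $x_i$ and mass $1-q_i$ on $b$. Below any newly supported node, continue uniformly to length $d$. The path $x$ keeps its probability, its numbers $q_1,\dots,q_n$ and all its other rows. The same run thus still has positive probability and outputs $\sigma+b$. The new row gives $b$ mass at least $1/2\ge1/K$, which again contradicts (11). □

Let $U$ be the path of types of $X$ in a disguise.

**Lemma B.2.** *The path $U$ has law $Q^\circ$. Given $U$, the pairs consisting of $X_i$ and the type assignment at $X_{1:i-1}$ are independent over $i$. Each $X_i$ is uniform on $[K]$, and the assignment is uniform among those that give $X_i$ the type $U_i$.*

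*Proof of Lemma B.2.* Generate each assignment when the reference path reaches its node. At a node with path of types $u$, the children of type $t$ have total mass $q_u^\circ(t)$ under every assignment. Given that the next type is $t$, all pairs of an assignment and a child of type $t$ are equally likely. The law of the later pairs depends on the past only through $u+t$. □

### B.2. Row Access

*Proof of Theorem 5.2.* Fix an open path of types $u$ and a type $t$ with $r=p_u^\circ(t)/q_u^\circ(t)<1$. Put $i=\mathrm{len}(u)+1$.

Form an *alternative* template by changing only the rows at $u$. Its reference row is the point mass on $t$. Its target row has mass $r$ on $t$ and mass $1-r$ on a new type. The integer $K$ remains admissible. In the alternative disguise, each node with path of types $u$ has $Kr$ children of probability $1/(Kr)$, and $K(1-r)$ children of probability zero. We call the latter *holes*.

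Condition on $U\ge u+t$ in both disguises. In the alternative, this is the same event as $U\ge u$. In both, $q_i=1/(Kr)\in(1/K,1/2]$. By Lemma B.2, the path $X$, the numbers $q_1,\dots,q_n$ and all rows other than row $i$ have the same joint law in the two disguises. We can thus couple the two runs so that they agree until position $i$ is probed. Consequently, the following conditional probabilities are the same in both:

$$\alpha=\Pr(i\text{ is probed}),$$

$$\beta=\Pr(i\text{ is never probed},\ \mathrm{len}(Y)>i),\qquad\gamma=\Pr(i\text{ is never probed},\ \mathrm{len}(Y)=i).$$

**Part (a).** In the alternative, only holes contribute to (11) at these nodes. The conditional probability of $\mathrm{len}(Y)=i$ is therefore $w(u)(1-r)$. Lemma B.1 gives $\alpha\ge w(u)(1-r)$.

Return to the original disguise and sum over all pairs $(u,t)$ with $r<1$. The expected number of probes is at least

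$$\sum_{u,t}Q^\circ(u)\,q_u^\circ(t)\,w(u)\,(1-r)=W(P^\circ,Q^\circ).$$

**Part (b).** Work in the alternative under the same conditioning. Let $H$ be the event that $\mathrm{len}(Y)\ge i$ and $Y_i$ is a hole. This forces $\mathrm{len}(Y)=i$, since $X_i$ is not a hole. Let $\alpha_1=\Pr(H,\ i\text{ is probed})\le\alpha$.

Apply (1) to each realization of the disguise, at all nodes with path of types $u$, and average. This gives

$$\Pr(H)=(1-r)\Pr(\mathrm{len}(Y)\ge i)\ge(1-r)(\beta+\gamma+\alpha_1).$$

Now fix $X$, $U$, the other rows and the verifier's coins. These determine whether $i$ is probed, and they determine the output if it is not. By Lemma B.2, the holes remain a uniform subset of size $K(1-r)$ of $[K]\setminus\{X_i\}$. Hence

$$\Pr(H)\le\alpha_1+\gamma\,\frac{K(1-r)}{K-1}.$$

The two inequalities imply $(1-r)\beta\le r\alpha+\gamma/(K-1)$. Adding $(1-r)\alpha$ to both sides yields

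$$\alpha\ge(1-r)(\alpha+\beta)-\frac{\gamma}{K-1}.$$

In the original disguise, $\alpha+\beta\ge\Pr(\mathrm{len}(Y)>i\mid U\ge u+t)$ and $\gamma\le\Pr(\mathrm{len}(Y)=i\mid U\ge u+t)$. Multiply by $Q^\circ(u+t)$ and sum over all pairs with $r<1$. The first terms sum to at least $\mathbb E\sum_{i<\mathrm{len}(Y)}(1-p_i/q_i)_+$. The subtracted terms sum to at most $\sum_i\Pr(\mathrm{len}(Y)=i)/(K-1)\le1/(K-1)$. □

*Proof of Corollary 5.3.* Fix $k\ge2$. The template has two types and a state $j\in\{1,\dots,k\}$ that starts at $k$. A path is final when $j=1$ or its length is $d$. At an open path, let

$$q^\circ=\Big(\frac12,\frac12\Big),\qquad p^\circ=\Big(\frac{j-1}{2j},\frac{j+1}{2j}\Big).$$

The first type moves the state to $j-1$, and the second moves it to $\min(j+1,k)$. By (2), the weight is $j/k$. Since $\mathrm{TV}=1/(2j)$, we have $W=\bar n/(2k)$.

Without the length limit, the mean time $T_j$ to move from $j$ to $j-1$ satisfies $T_k=2$ and $T_j=2+T_{j+1}$. Hence $\bar n\to\sum_{j=2}^kT_j=k(k-1)$ as $d\to\infty$, and

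$$W-\tfrac12\sqrt{\bar n}\;\to\;\tfrac12\Big(k-1-\sqrt{k(k-1)}\Big)>-\tfrac14.$$

Choose $d$ large and apply Theorem 5.2(a). □

*Proof of Corollary 5.4.* For the upper bound, run LSpS with probability $\rho$ and SpS otherwise. The mixture is lossless because (1) is linear in the law of $Y$. It makes at most $\rho(1+\sqrt d/2)+(1-\rho)$ probes in expectation.

For the lower bound, let $h=\lceil5\sqrt d\rceil$. At every node of length less than $d$, use the rows

$$p^\circ=\Big(\frac12,\frac12\Big),\qquad q^\circ=\Big(\frac{h+1}{2h},\frac{h-1}{2h}\Big).$$

The integer $K=2(h^2-1)\ge48$ is admissible.

We first bound the optimal length. Along a path drawn from $P^\circ$, let $\ell_i$ be the ratio $Q^\circ/P^\circ$ of its first $i$ tokens. This is a martingale with $\ell_0=1$ and

$$\mathbb E(\ell_d-1)^2=(1+h^{-2})^d-1\le e^{1/25}-1<1/16.$$

Doob's $L^2$ inequality gives $\mathbb E\max_{i\le d}|\ell_i-1|\le1/2$. Unrolling (5) gives $Q^\circ(u)w(u)=P^\circ(u)\min_{j\le\mathrm{len}(u)}\ell_j$. On every realization of the disguise, the optimal expected length is therefore $\sum_{i=0}^d\mathbb E\min_{j\le i}\ell_j\ge d/2$. So the verifier has $\mathbb E\,\mathrm{len}(Y)\ge\rho d/2$.

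By (1), the expected number of first-type tokens in the first $d$ positions of $Y$ is $\frac12\mathbb E\min(\mathrm{len}(Y),d)$. After removing the last token of $Y$, at least $\frac12\mathbb E\,\mathrm{len}(Y)-\frac32$ remain in expectation. Each has $1-p_i/q_i=1/(h+1)\ge1/(7\sqrt d)$. By Theorem 5.2(b), the expected number of probes is at least

$$\frac{\rho d/4-3/2}{7\sqrt d}-\frac1{K-1}\ge\frac{\rho\sqrt d}{28}-1.$$

Some realization of the disguise has at least this expected cost. □

*Proof of Theorem 5.5.* Choose an integer $\Lambda\ge2$ with $(1-1/\Lambda)^2\ge1-\eta$. Put $y_0=0$ and, for $1\le i\le d$,

$$y_i=(1-1/\Lambda)\Lambda^{i-d},\qquad r_i=\frac{1-y_i}{1-y_{i-1}}\in(0,1).$$

For each $j\in\{1,\dots,d\}$, define template $j$ over the types $\{0,1\}$, with $n=d$. Its rows at the path $0^{i-1}$ are

$$\begin{aligned}&q^\circ=(1,0),&&p^\circ=(r_i,\,1-r_i)&&\text{if }i\le j,\\&q^\circ=\Big(\frac1\Lambda,\,1-\frac1\Lambda\Big),&&p^\circ=\Big(\frac{r_i}\Lambda,\,\frac{1-1/\Lambda}{1-y_{i-1}}\Big)&&\text{if }i>j.\end{aligned}$$

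The last row sums to one because $y_i/\Lambda=y_{i-1}$ for $i\ge2$. At all other paths, both rows are uniform. Choose $K$ admissible for all $d$ templates.

Consider the disguise of template $j$. The weight at $0^i$ is $1-y_i$. Once the reference produces type 1, the weight becomes 1 and stays there. By (3), such a reference path is accepted in full, with $\mathrm{len}(Y)=d+1$. Thus $\mathrm{len}(Y)=j$ implies $U=0^d$, an event of probability $\Lambda^{j-d}$. By (11),

$$\Pr(\mathrm{len}(Y)=j)=(1-y_{j-1})(1-r_j)=y_j-y_{j-1}\ge(1-1/\Lambda)^2\Lambda^{j-d}.$$

By Lemma B.1, position $j$ is probed with probability at least $1-\eta$ given $U=0^d$.

Given $U=0^d$, the path $X$ is uniform and $q_i=1/(Kr_i)$, in every one of the $d$ disguises. A one-round verifier selects its probes from these data and its coins, so its probe set has the same conditional law in all of them. In template $d$, the event $U=0^d$ is certain. Every position is therefore probed there with probability at least $1-\eta$. Some realization of that disguise has expected cost at least $(1-\eta)d$. □

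### B.3. Pointwise Access

*Proof of Theorem 5.6.* Call the $k$ excluded tokens of a row its holes. The reference path contains no hole, so only the last token of $Y$ can be one. Summing (1) over all holes and averaging gives

$$\Pr(Y\text{ ends in a hole})=\frac kK\,\mathbb E\min(\mathrm{len}(Y),d).\tag{12}$$

Whenever $\mathrm{len}(Y)\le d$, make the verifier also query its last output token. It then finds a hole with probability at least (12).

Given $X$, the holes of row $i$ form a uniform $k$-subset of $[K]\setminus\{X_i\}$, independently over $i$. Give each row a potential. If no hole has been found in it, the potential is $j/(k+1)$, where $j$ counts the distinct tokens other than $X_i$ queried there. Once a hole is found, the potential is $K/(k+1)$.

Consider a query to a new token in a row with no known hole. With $m=K-1-j$ candidates left, it finds a hole with probability $k/m$. The expected increase in potential is

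$$\frac km\cdot\frac{m+1}{k+1}+\Big(1-\frac km\Big)\frac1{k+1}=1.$$

All other queries leave the potentials unchanged, and there are at most $dK$ queries of the first kind. The expected number of queries is thus at least the expected final total potential. Let $C$ be the number of queries of the original verifier. By (12),

$$\mathbb EC+\Pr(\mathrm{len}(Y)\le d)\ge\frac k{k+1}\,\mathbb E\min(\mathrm{len}(Y),d)\ge\mathbb E\min(\mathrm{len}(Y),d)-\frac d{k+1}.$$

Since $1\le\mathrm{len}(Y)\le d+1$, we have $\min(\mathrm{len}(Y),d)-\mathbf 1\{\mathrm{len}(Y)\le d\}=\mathrm{len}(Y)-1$. This proves the claim. □
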